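# When Does Continuous Adversarial Training Stop Token Attacks? A Sharp Radius for Any Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous adversarial training (CAT) hardens large language models (LLMs) by perturbing each token embedding inside a small ball. The ball typically contains no other token, yet CAT defends against attacks that replace tokens outright. The existing explanation covers a one-layer linear transformer and a continuous stand-in for the token attack. This paper proves that embedding robustness transfers to discrete token attacks for arbitrary architectures, and determines the radius at which it does so. We model an embedding as a learned vector plus a Gaussian residual, about which the trained weights reveal at most $b$ nats. For a vocabulary of $V$ tokens and an attack on $M$ distinct tokens, the critical radius is
$$\sqrt{2(\ln V+b)}+\sqrt{2(\ln M+b)}$$
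times the largest singular value of the embedding matrix, plus any change the attack makes to the learned vectors. The displayed expression is sharp up to an additive $o(1)$. It does not depend on the dimension $d$, whereas the distance between tokens grows like $\sqrt d$. We bound $b$ for noisy gradient training of networks of any size. For synonym attacks, we further show that CAT at this radius matches the best discrete defense against a vocabulary of size $V^{(1+o(1))\kappa^2}$, where $\kappa$ is the condition number of the embedding matrix. The exponent $\kappa^2$ is optimal.

## 1 Introduction

A safety-aligned LLM can be made to answer a harmful request by editing a few tokens of the prompt (Zou et al., 2023). Adversarial training (AT) on such prompts is an effective remedy (Mazeika et al., 2024), but it requires a discrete search during training. Continuous AT (Xhonneux et al., 2024) replaces this search by gradient ascent on the token embeddings, each confined to a Euclidean ball.

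The radii used by Xhonneux et al. are 5% to 10% of the length of an average embedding. Replacing a token typically moves the embedding by an amount comparable to its full length. The attacks that CAT resists therefore lie far outside the set on which it trains. Fu & Wang (2026) asked why CAT nevertheless works. For a one-layer linear transformer, they proved a robust risk bound that decreases with the training radius and depends on the singular values of the embedding matrix. Their test-time attack, however, is again a Euclidean ball, and the additive constant in their proof is twice the risk of always predicting zero. The central question remains open: ***When does robustness on a ball that contains no other token imply robustness to token substitutions, and how large must the ball be?***

Some hypothesis is needed. A network that first rounds each input to the nearest token embedding has the same CAT loss as clean loss, whatever it does on other prompts. Such a network has stored the embedding table. We show that the amount of stored information determines the radius that CAT needs.

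Our main result (Theorem 1) holds for any network and any loss, against a white-box attacker with unlimited computation. With high probability, the worst of up to $V^M$ token substitutions is no more harmful than the worst embedding perturbation of a single clean prompt. For synonym attacks with flat singular values and little memorization, the required radius is about $\sqrt{2\ln V/d}$ times the length of a residual. Theorem 2 shows that the radius is sharp for every level of memorization. Theorem 3 treats models that are trained on the same vocabulary that the attacker uses.

We also compare CAT with the discrete AT that it replaces. Theorems 4 and 5 show that, for synonym attacks, CAT is as good as optimal discrete AT on all tasks precisely when the radius is critical and the singular values are asymptotically equal. This gives a sharp form to the proposal of Fu & Wang to flatten the spectrum of the embedding matrix.

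## 2 Related Works

**Continuous AT.** Adversarial perturbation of word embeddings goes back to Miyato et al. (2017). Xhonneux et al. (2024) and Sheshadri et al. (2024) used continuous perturbations to defend against jailbreaks, and Dékány et al. (2025) combined them with discrete attacks. Certified defenses against word substitution use a region that contains all the substitutes (Jia et al., 2019). Anthony & Salehzadeh Nobari (2026) compare finite and continuous attacks when the candidates lie in, or cover, the ball. We know of no earlier guarantee for general networks when the substitutes lie far outside the ball.

**Robustness theory for transformers.** Anwar et al. (2025) show that one token can hijack a linear transformer. Fu et al. (2025) relate the attack lengths used in training and testing. Kumano (2026) proves that adversarially trained deep linear transformers are optimal against Euclidean perturbations of the query on Gaussian mixtures. These theorems, like that of Fu & Wang (2026), concern linear attention and real-valued attacks.

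**Concentration and spread measures.** Concentration of measure is a standard source of adversarial examples (Fawzi et al., 2018; Mahloujifar et al., 2019). In our setting, concentration and a union bound give a perturbation of total norm about $\sqrt{2M\ln V}$, all of which might fall on one token. To meet the per-token constraint of CAT, we combine concentration with the spread lemma (Alweiss et al., 2021; Frankston et al., 2021). Our measure of memorization is a variant of max-information (Dwork et al., 2015). Other borrowed tools are credited where they are used.

## 3 Preliminaries

**Models and losses.** Let $[V]$ be the set of attackable tokens, with $V\ge2$ and embeddings $e_v\in\mathbb R^d$. An *example* $\tau$ consists of distinct tokens $v_1,\dots,v_M\in[V]$ and a Borel loss
$$\ell_\tau(\theta;z_1,\dots,z_M)\in[0,1].$$
This is the loss of the model with parameter $\theta$ when every occurrence of $v_i$ in the prompt is given the embedding $z_i$. It may, for instance, be the probability of a harmful response. The rest of the prompt consists of reserved tokens outside $[V]$ and is absorbed into $\ell_\tau$.

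**Continuous AT.** CAT with radius $\epsilon$ minimizes $\mathcal L_\epsilon(\theta):=\mathbb E_\tau\,\ell^{\rm emb}_{\tau,\epsilon}(\theta)$, where
$$\ell^{\rm emb}_{\tau,\epsilon}(\theta):=\sup_{\|\Delta_1\|,\dots,\|\Delta_M\|\le\epsilon}\ell_\tau(\theta;e_{v_1}+\Delta_1,\dots,e_{v_M}+\Delta_M).$$
Perturbing the occurrences of a token separately can only increase this quantity.

**Other notations.** The norm $\|\cdot\|$ is Euclidean. We write $\gamma$ for the standard Gaussian measure in any dimension and $\bar\Phi$ for its one-dimensional upper tail. Densities are taken with respect to $\gamma$. A *list* is a nonempty sequence of at most $M$ distinct tokens.

## 4 Theoretical Analysis for Continuous AT

### 4.1 Token Attacks on a Random Vocabulary

**Embedding module.** Each token has a code $g_v\sim\mathcal N(0,I_{d_0})$, and the codes $G=(g_v)_{v\in[V]}$ are independent. The embedding of $v$ is
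$$e_v=\mu_v+W^Eg_v .$$
The *meaning vectors* $\mu_v\in\mathbb R^d$ and the *embedding matrix* $W^E\in\mathbb R^{d\times d_0}$ are part of $\theta$ and may be trained. We call $W^Eg_v$ the *residual* and write $\sigma_{\max}$ for the largest singular value of $W^E$. The trained parameter $\theta$ is a random variable that may depend on $G$.

**Robust generalization risk.** The attacker sees $\theta$ and $G$. It replaces the tokens of the example by any distinct tokens whose meanings are within $\rho$ of the originals:
$$\ell^{\rm tok}_{\tau,\rho}(\theta):=\max\Big\{\ell_\tau(\theta;e_{u_1},\dots,e_{u_M}):\ u_1,\dots,u_M\text{ distinct},\ \|\mu_{u_i}-\mu_{v_i}\|\le\rho\Big\}.$$
The distance between $e_{u_i}$ and $e_{v_i}$ is not restricted. The robust risk is $\mathcal R_\rho(\theta):=\mathbb E_\tau\,\ell^{\rm tok}_{\tau,\rho}(\theta)$, where $\tau$ is independent of $(\theta,G)$.

**Memorization.** For a list $s=(u_1,\dots,u_k)$, let $q_s$ be the conditional density of $g_{u_k}$ given $(\theta,g_{u_1},\dots,g_{u_{k-1}})$. Then $\ln q_s(g_{u_k})$ is the pointwise information that these variables carry about the code of $u_k$.

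**Assumption 1** (Leakage $(b,\delta)$). *Here $b\ge0$ and $\delta\in(0,1/2]$. The densities $q_s$ exist and, with probability at least $1-\delta$, satisfy $q_s(g_{u_k})\le e^b$ for all lists $s$ simultaneously.*

If $\theta$ is independent of $G$, as in training on a population loss, the assumption holds with $b=0$ and every $\delta$.

### 4.2 Bridging the Model and LLM Continuous AT

**Firstly, the network is unrestricted.** Softmax attention, MLPs, normalization, positional encodings, causal masks and autoregressive decoding are all part of $\ell_\tau$. No bound on depth, weights or smoothness is imposed.

**Secondly, the embedding module covers the usual parametrizations.** With $\mu_v=0$, it is the module of Fu & Wang (2026), applied to a finite vocabulary drawn from their Gaussian input law. For a table that is initialized at random and then trained, $W^E$ is a multiple of the identity and $\mu_v$ is the accumulated update. Assumption 1 places no limit on what the network knows about the meaning vectors. It also allows the network to use residuals in context, for example to recognize that two tokens are equal.

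**Finally, the attack is discrete.** The case $\rho=0$ is synonym substitution. To model a suffix attack, let $v_1,\dots,v_M$ be a filler suffix and let $\rho$ be the diameter of the set of meaning vectors. Every suffix of $M$ distinct tokens is then allowed.

### 4.3 Robust Generalization Bound for Token Attacks

Define
$$r:=\sqrt{2\Big(\ln V+b+\ln\frac{20\ln(2M/\delta)}{\delta}\Big)}+\sqrt{2\Big(\ln M+b+\ln\frac2\delta\Big)} .\tag{1}$$

**Theorem 1** (Embedding robustness implies token robustness). *Suppose Assumption 1 holds, and let $\epsilon\ge\rho+\sigma_{\max}r$. For every example $\tau$, with probability at least $1-4\delta$ over $(\theta,G)$,*
$$\ell^{\rm tok}_{\tau,\rho}(\theta)\le\ell^{\rm emb}_{\tau,\epsilon}(\theta).$$
*Consequently, $\mathbb E\,\mathcal R_\rho(\theta)\le\mathbb E\,\mathcal L_\epsilon(\theta)+4\delta$.*

The proof (Appendix A.2) compares both attackers with a third, who chooses each code from its own pool of fresh Gaussian samples. The spread lemma shows that pools of about $Ve^b$ samples are at least as strong as the vocabulary. Concentration shows that a ball of radius $r$ is at least as strong as a pool.

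**Remark 1.** The radius may depend on $\theta$ through $\sigma_{\max}$. The proof is unchanged if $g\mapsto W^Eg$ is replaced by any $\sigma_{\max}$-Lipschitz map, so the residuals need not be Gaussian.

For fixed $\delta$ and $M\to\infty$, we have $r=r_*+o(1)$, where
$$r_*:=\sqrt{2(\ln V+b)}+\sqrt{2(\ln M+b)} .$$
This radius cannot be lowered by any constant (see Appendix A.3 for the proof).

**Theorem 2** (Sharpness). *Fix $\eta>0$ and $\delta\in(0,1/2]$. Let $M\to\infty$, with $V\ge M^2$ and $b\ge0$ arbitrary. There are a dimension $d=d_0$, an example $\tau$, and a parameter $\theta$ that satisfies Assumption 1 with $W^E=I$ and all $\mu_v=0$, such that with probability $1-o(1)$,*
$$\ell^{\rm tok}_{\tau,0}(\theta)=1\qquad\text{and}\qquad\ell^{\rm emb}_{\tau,r_*-\eta}(\theta)=0 .$$
*For $b=0$, one can take $d=M$.*

**Training on the attacked vocabulary.** In *noisy gradient training* (cf. Abadi et al., 2016), the initialization and $T$ batches of examples are fixed in advance. At step $t$, each example in the batch produces a vector of norm at most one. This vector may depend on the earlier noisy averages and on the codes of that example's tokens. A clipped gradient of the CAT loss, with any inner attack, is allowed. The vectors are averaged and $\mathcal N(0,\varsigma^2I)$ noise is added. The output $\theta$ is any function of the $T$ noisy averages.

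**Theorem 3** (Leakage of training).

*(a) Let $p_t(v)$ be the fraction of examples in batch $t$ that contain $v$, and put $\lambda:=\frac2\varsigma\max_v\big(\sum_tp_t(v)^2\big)^{1/2}$. Noisy gradient training satisfies Assumption 1 with*
$$b=\lambda^2/2+\lambda\sqrt{2\ln(2V^M/\delta)} .$$

*(b) Let $\theta$ be the output of any algorithm with at most $e^P$ possible outputs. Let $b\ge2$, and suppose each token appears in the test example with probability at most $p$. There is a set $J=J(\theta,G)$ of at most $(P+\ln(1/\delta))/b$ tokens with the following property. For attacks that use no token of $J$, the inequality $\ell^{\rm tok}_{\tau,\rho}\le\ell^{\rm emb}_{\tau,\epsilon}$ of Theorem 1 holds with probability at least $1-4\delta-2pP/b$ over $(\theta,G,\tau)$.*

**Remark 2.** The proof is in Appendix A.4. Part (a) does not depend on the number of parameters. For balanced batches with $p_t(v)=O(M/V)$ and fixed $\delta$, it gives $b=O(\sqrt{\ln V})$ once $V\ge M^{3/2}\sqrt T/\varsigma$. The leading term of $r$ is then the same as for $b=0$. Part (b) needs no noise, but it is informative only when $P$ is small compared with $bV/M$.

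### 4.4 Optimality of Continuous AT

Theorem 1 is useful only if the CAT loss can be made small. We now compare its minimum with the best risk that discrete AT can reach.

**Synonym tasks.** Freeze the embedding module. There are $C$ concepts with distinct meaning vectors $m_1,\dots,m_C$. Each has $K$ synonyms, so $V=CK$, and we take $\rho=0$. Assume $W^E$ has rank $d$, with smallest singular value $\sigma_{\min}$ and condition number $\kappa:=\sigma_{\max}/\sigma_{\min}$.

A *task* consists of a law for a concept sequence $(c_1,\dots,c_M)$ and a label $y$, together with a cost in $[0,1]$ for each response and label. The clean prompt uses distinct synonyms of the $c_i$. A *predictor* $f$ is a Borel map from $(\mathbb R^d)^M$ to distributions on a finite set of responses. Its loss is its expected cost.

For a fixed $f$, write $\bar{\mathcal R}_K(f)$ and $\bar{\mathcal L}_\epsilon(f)$ for the robust risk and the CAT loss averaged over $G$. Let $\mathcal R_K^*$ and $\mathcal L^*_\epsilon$ be their infima over $f$. Thus $\mathcal R^*_K$ is the optimum of population discrete AT with unlimited capacity and an exact attack.

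**Theorem 4** (CAT competes with discrete AT). *Let $V\to\infty$ and $\delta\to0$ with $\ln(CM/\delta)+b=o(\ln V)$. Set $\epsilon=\sigma_{\max}r=(1+o(1))\,\sigma_{\max}\sqrt{2\ln V}$. Fix $\eta>0$ and put $K'=\lceil K^{(1+\eta)\kappa^2}\rceil$. Uniformly over tasks,*
$$\mathcal R^*_K-o(1)\ \le\ \mathcal L^*_\epsilon\ \le\ \mathcal R^*_{K'}+o(1).$$
*Moreover, every trained model that satisfies Assumption 1 obeys*
$$\mathbb E\,\mathcal R_0(\theta)-\mathcal R^*_{K'}\ \le\ \mathbb E\,\mathcal L_\epsilon(\theta)-\mathcal L^*_\epsilon+o(1).$$

**Theorem 5** (Other radii fail). *Fix $\eta\in(0,1)$ and $q\in(0,1/2)$, and let $K,K'\to\infty$. For every $W^E$ of rank $d$, the following hold with $M\le2$ and $C\le4$.*

*(a) If $\epsilon\le(1-\eta)\sigma_{\max}\sqrt{2\ln K}$, there is a task with $\mathcal R^*_{K'}\le q+o(1)$ on which every $f$ with $\bar{\mathcal L}_\epsilon(f)\le\mathcal L^*_\epsilon+o(1)$ has $\bar{\mathcal R}_K(f)\to1$.*

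*(b) If $\epsilon\ge(1+\eta)\sigma_{\min}\sqrt{2\ln K'}$, there is a task with $\mathcal R^*_{K'}\to0$ on which random guessing, with risk $1/2$, minimizes $\bar{\mathcal L}_\epsilon$.*

**Remark 3.** The proofs are in Appendices A.5 and A.6. If $K'=K^{c\kappa^2}$ with $c\in(0,1)$ fixed, then for small $\eta$ every radius falls under (a) or (b). Hence no task-independent radius improves the exponent $\kappa^2$ in the last inequality of Theorem 4. Part (a) includes standard training, which is the case $\epsilon=0$.

### 4.5 Implications

**Why a small ball suffices.** Take $W^E=I$, $\rho=0$ and $b=0$. A token substitution moves an embedding by about $\sqrt{2d}$, but the attacker has only $V$ moves to choose from. A continuous attacker has every direction available, and matches the token attacker with moves of length $r_*$. For $d=4096$ and $V=32000$, the leading term $\sqrt{2\ln V/d}$ is $0.07$. With $M=20$ we get $r_*/\sqrt d\approx0.11$, and (1) with $\delta=0.01$ gives $r/\sqrt d<0.17$. These values are of the same order as the relative radii $0.05$ to $0.1$ used by Xhonneux et al. (2024).

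**The role of the embedding matrix.** The largest singular value sets the radius needed for safety. The smallest sets the radius beyond which CAT discards useful signal. Relative to the residual length $\|W^E\|_F$, the safe radius $\sigma_{\max}r$ is at least $r/\sqrt d$, with equality exactly when all $d$ singular values agree. This is the case in which the variance regularizer of Fu & Wang (2026) vanishes.

**Where the guarantee stops.** A change of meaning must be paid for in full through $\rho$, and memorization through $b$. The attack tokens must also be distinct. For example, with $W^E=I$ and $\mu_v=0$, the loss $\mathbf 1\{z_1=z_2\}$ is triggered by repeating a token, while its CAT loss vanishes up to radius about $\sqrt{d/2}$. New patterns of repetition therefore have to appear in the training prompts.

## 5 Conclusions

For any architecture, robustness to small embedding perturbations implies robustness to token substitutions, provided that the model has limited information about the random part of its embeddings. The critical radius is $r_*$. For synonym attacks, CAT at this radius with a well-conditioned embedding is as good as optimal discrete AT.

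The results concern the exact inner maximum, which gradient ascent only approximates. We have not measured $b$ or $\rho$ on pretrained LLMs, and Theorem 3 does not cover their noiseless, overparametrized pretraining. The agreement with the radii used in practice is therefore suggestive only.

## A Proofs

The sets below are analytic or co-analytic, and hence universally measurable. *Pools of size $N$* are independent collections $Q_1,\dots,Q_M$, each consisting of $N$ independent samples from $\gamma$ on $\mathbb R^{d_0}$. Sets $A_1,\dots,A_M$ *hit* an analytic set $B\subseteq(\mathbb R^{d_0})^M$ if $A_1\times\dots\times A_M$ meets $B$. Otherwise they *miss* it.

### A.1 Technical lemmas

**Lemma A.1** (Marton, 1996; Talagrand, 1996). *For sets $D,D'$ of positive Gaussian measure,*
$$\operatorname{dist}(D,D')\le\sqrt{2\ln(1/\gamma(D))}+\sqrt{2\ln(1/\gamma(D'))}.$$

The next lemma is the spread lemma in the continuous form that we need. The proof uses the planting coupling of Mossel et al. (2022), with an entropy estimate in the spirit of Rao (2020).

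**Lemma A.2.** *Let $\Gamma\ge1$. Suppose $Z=(Z_1,\dots,Z_M)$ lies in $B$ almost surely, and $Z_S$ has density at most $\Gamma^{|S|}$ for every $S\subseteq[M]$. Then pools of size $N=\lceil4\Gamma\rceil\lceil\log_2(2M/\delta)\rceil$ miss $B$ with probability at most $\delta/2$.*

*Proof.* Take the pools independent of $Z$, and reveal them in rounds of $m=\lceil4\Gamma\rceil$ samples per pool. Call a pair $(A,z_A)$ *completable* if some point of $B$ agrees with $z_A$ on $A$ and has each other coordinate in the revealed part of its pool. We maintain a random set $A\subseteq[M]$ such that $(A,Z_A)$ is completable almost surely, starting from $A=[M]$. It suffices to halve $\mathbb E|A|$ in each round. After the last round, $A$ is then empty with probability at least $1-\delta/2$, and in that case the pools hit $B$.

Condition on the samples of earlier rounds. This does not change the law of $Z$. Let $f_U$ be the density of $Z_U$ on the event $\{A=U\}$. For every $S$ and almost every $z_S$,
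$$\sum_{U\supseteq S}\int f_U(z_S,z_{U\setminus S})\,d\gamma(z_{U\setminus S})\le\Gamma^{|S|}.\tag{2}$$

Arrange the new samples in an $m\times M$ array. For each $i\in A$, choose an independent uniform row $J_i\in[m]$ and overwrite entry $(J_i,i)$ with $Z_i$. Call the resulting array $Y$. For $j\in[m]^U$, write $Y_j=(Y_{j_i,i})_{i\in U}$. The joint density of $(A,J,Y)$ is
$$w(U,j;Y)=m^{-|U|}f_U(Y_j),$$
and $Y$ has the bounded density $L=\sum_{U,j}w(U,j;Y)$.

Draw $(A',J')$ with probabilities $w(\cdot,\cdot\,;Y)/L$. Then $(A',Y_{J'})$ has the same law as $(A,Z_A)$, so it is completable. Put
$$A^+=\{i\in A\cap A':J_i'=J_i\}.$$
The entries of $Y_{J'}$ agree with $Z$ on $A^+$ and are new pool samples on $A'\setminus A^+$. Hence $(A^+,Z_{A^+})$ is completable after this round.

Let $S(U,j)=\{i\in A\cap U:j_i=J_i\}$ and $\tilde L=\sum_{U,j}4^{|S(U,j)|}w(U,j;Y)$. Jensen's inequality over the draw of $(A',J')$ gives
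$$\mathbb E|A^+|\ln4\le\mathbb E\ln\tilde L-\mathbb E\ln L\le\mathbb E\ln\tilde L,$$
because $\mathbb E\ln L$ is a relative entropy. Given $S$ and $U$, at most $m^{|U|-|S|}$ indices $j$ have $S(U,j)=S$. For each of them, $Y_j$ consists of $Z_S$ and independent Gaussians. By (2),
$$\mathbb E[\tilde L\mid A,J,Z]\le\sum_{S\subseteq A}(4\Gamma/m)^{|S|}\le2^{|A|}.$$
A second use of Jensen's inequality gives $\mathbb E|A^+|\le\mathbb E|A|/2$. ∎

**Lemma A.3** (Balls are as strong as pools). *Let $1\le\Lambda\le N$ and $\delta\le1/2$. Suppose each $Z_i$ has conditional density at most $\Lambda$ given $Z_1,\dots,Z_{i-1}$, and let*
$$r\ge\sqrt{2\ln(2N)}+\sqrt{2\ln(\Lambda M/\delta)}.$$
*Then the probability that the closed balls of radius $r$ around $Z_1,\dots,Z_M$ hit $B$ is at least the probability that pools of size $N$ hit $B$, minus $\delta$.*

*Proof.* Take the pools independent of $Z$ and replace them by balls one at a time, in the order $i=1,\dots,M$. We show that each step lowers the hitting probability by at most $\beta=\delta/M$.

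Condition on $Z_1,\dots,Z_{i-1}$ and $Q_{i+1},\dots,Q_M$. Let $D$ be the set of values of coordinate $i$ that extend to a point of $B$ using these balls and pools. The pool $Q_i$ meets $D$ with probability at most $N\gamma(D)$. Let $D'$ be the set of centers whose ball does not meet $D$. Then $\operatorname{dist}(D,D')\ge r$, and the ball around $Z_i$ fails to meet $D$ with probability at most $\Lambda\gamma(D')$. There are three cases.

- If $N\gamma(D)\le\beta$, the loss is at most $\beta$.
- If $N\gamma(D)>1/2$, Lemma A.1 gives $\gamma(D')\le\beta/\Lambda$. The ball succeeds with probability at least $1-\beta$.
- If $\beta<N\gamma(D)\le1/2$, put $x=\ln(2N)$, $y=\ln(2\Lambda)$ and $a=\ln(1/(2\beta))\ge0$. Since $x\ge y$, concavity gives $\sqrt{x+a}+\sqrt y\le\sqrt x+\sqrt{y+a}$. Therefore $r\ge\sqrt{2\ln(N/\beta)}+\sqrt{2\ln(2\Lambda)}$, and Lemma A.1 gives $\gamma(D')\le1/(2\Lambda)$. The ball succeeds with probability at least $1/2$, and the pool with probability at most $1/2$. ∎

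**Lemma A.4** (Pools simulate shifts). *Let $\|a\|\le R$, $\beta\in(0,1/2)$ and $\Lambda=\exp\big(R^2/2+R\sqrt{2\ln(1/\beta)}\big)$. Given $n\ge2\Lambda\ln(1/\beta)$ independent samples from $\gamma$, one can select one of them so that its law is within total variation $2\beta$ of $\mathcal N(a,I)$.*

*Proof.* This is rejection sampling. Let $\phi$ be the density of $\mathcal N(a,I)$. Accept a sample $g$ with probability $\min\{1,\phi(g)/\Lambda\}$, and select the first accepted sample, or any sample if none is accepted. Under $\mathcal N(a,I)$, the variable $\ln\phi$ has law $\mathcal N(\|a\|^2/2,\|a\|^2)$. So $\min\{\phi,\Lambda\}$ has mass at least $1-\beta$, and an accepted sample is within $\beta$ of the target law. No sample is accepted with probability at most $e^{-n/(2\Lambda)}\le\beta$. ∎

**Lemma A.5** (Robust denoising). *Let $m_1,\dots,m_C\in\mathbb R^d$, $r_0\ge0$ and $\beta\in(0,1)$, and let $k\ge2$ be an integer. Put*
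$$r'=r_0+\sqrt k+\sqrt{2\ln(C^k/\beta)},\qquad r_1=r'\sqrt{k/(k-1)}.$$
*There is a Borel map $\Pi:\mathbb R^d\to\mathbb R^d$ with the following property. For each $c$, with probability at least $1-\beta$ over $g\sim\gamma$, we have $\|\Pi(m_c+g+\Delta)-m_c\|\le r_1$ for all $\|\Delta\|\le r_0$.*

*Proof.* For $S\subseteq[C]$, let $P_S$ be the orthogonal projection onto the affine hull of $\{m_c:c\in S\}$. Call $m_c$ *plausible* for $z$ if $\|P_Sz-m_c\|\le r'$ for every $S\ni c$ with $|S|\le k$. Let $\Pi(z)$ be the center of the smallest ball containing the plausible points, or $0$ if there are none.

For $z=m_c+g+\Delta$ and such an $S$, the vector $P_Sz-m_c$ is the projection of $g+\Delta$ onto a subspace of dimension less than $k$. The projection of $g$ has norm above $\sqrt k+t$ with probability at most $e^{-t^2/2}$. By a union bound over at most $C^k$ sets, with probability at least $1-\beta$ the point $m_c$ is plausible for every $\Delta$.

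It remains to show that the radius $R$ of the smallest ball is at most $r_1$. We use Maurey's sampling argument (cf. Bădoiu & Clarkson, 2008). The center of this ball is a convex combination of plausible points on its boundary. Draw $X_1,\dots,X_k$ independently according to these weights, and let $\bar X$ be their mean. Then
$$\mathbb E\,\tfrac1k\textstyle\sum_j\|X_j-\bar X\|^2=(1-1/k)R^2 .$$
If $S$ is the set of sampled indices, every $X_j$ is within $r'$ of $P_Sz$. The mean minimizes the average squared distance, so the left side is at most $r'^2$. ∎

### A.2 Proof of Theorem 1

Fix $\tau$ and condition on $\theta$. Let $\mathcal E$ be the event in Assumption 1. For $z\in(\mathbb R^{d_0})^M$, define
$$h(z)=\sup_{\|\Delta_i\|\le\rho}\ell_\tau\big(\theta;(\mu_{v_i}+\Delta_i+W^Ez_i)_{i\le M}\big).$$
Write $g_u$ for the tuple of codes of a list $u$. Since $\epsilon\ge\rho+\sigma_{\max}r$,
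$$\ell^{\rm tok}_{\tau,\rho}\le\max_{\text{lists }u\text{ of length }M}h(g_u),\qquad \ell^{\rm emb}_{\tau,\epsilon}\ge\sup\{h(z):\|z_i-g_{v_i}\|\le r\text{ for all }i\}.\tag{3}$$

**Step 1: Choose a threshold.** Let $\Gamma=Ve^b/\delta$ and let $N$ be as in Lemma A.2. Let $H$ be the maximum of $h$ over the product of fresh pools of size $N$, and put
$$t=\inf\{x:\Pr(H\le x\mid\theta)\ge\delta\}.$$
Then the pools miss $B_>=\{h>t\}$ with probability at least $\delta$. They miss $B_\ge=\{h\ge t\}$ with probability at most $\delta$.

**Step 2: The token attack does not exceed $t$.** Let $F$ be the event that $\mathcal E$ holds and $g_u\in B_>$ for some list $u$ of length $M$. Suppose $\Pr(F\mid\theta)\ge\delta$. Let $Z$ be $g_u$ for the lexicographically first such $u$, conditioned on $F$.

For a list $s$ of length $k$, the chain rule for densities gives $\Pr(g_s\in D,\ \mathcal E\mid\theta)\le e^{bk}\gamma(D)$ for every $D$. Hence, for $|S|=k\ge1$,
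$$\Pr(Z_S\in D)\le\frac1\delta\sum_{s\text{ of length }k}\Pr(g_s\in D,\ \mathcal E\mid\theta)\le\Gamma^k\gamma(D).$$
By Lemma A.2, the pools miss $B_>$ with probability at most $\delta/2$. This contradicts Step 1, so $\Pr(F\mid\theta)<\delta$.

**Step 3: The embedding attack reaches $t$.** Let $i_0$ be the first index $i$ with $q_{(v_1,\dots,v_i)}(g_{v_i})>e^b$, or $\infty$ if there is none. Set $Z_i=g_{v_i}$ for $i<i_0$, and let $Z_i$ be a fresh Gaussian for $i\ge i_0$.

Condition on $Z_1,\dots,Z_{i-1}$ and on whether $i_0<i$. If $i_0<i$, the density of $Z_i$ is $1$. Otherwise it is at most $e^b+1$, where the two terms come from $i_0>i$ and $i_0=i$. So the density hypothesis of Lemma A.3 holds with $\Lambda=2e^b\le N$. Also $2N\le20\Gamma\ln(2M/\delta)$, so the radius (1) is large enough. By Lemma A.3 and Step 1, the balls around the $Z_i$ hit $B_\ge$ with probability at least $1-2\delta$. On $\mathcal E$, these are the balls around the $g_{v_i}$.

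Now average over $\theta$. Outside an event of probability $\Pr(\mathcal E^c)+\delta+2\delta\le4\delta$, the inequalities (3) give $\ell^{\rm tok}_{\tau,\rho}\le t\le\ell^{\rm emb}_{\tau,\epsilon}$. The bound in expectation follows because the losses lie in $[0,1]$. ∎

### A.3 Proof of Theorem 2

**Step 1: Construct the parameter.** Let $\pi=\min\{1,2e^{-b}\}$. For each token $v$, choose $E_v\subseteq\mathbb R^M$ with $\gamma(E_v)=\pi$ as follows. For the clean token $v_i$, take a set of the form $\{x:x_i\le t_1\}$. For every other token, take a set of the form $\{x:\max_ix_i\ge t_2\}$. If $\pi=1$, all these sets are $\mathbb R^M$.

Let $d=ML$, and split each code into $L$ blocks $g_v^1,\dots,g_v^L\in\mathbb R^M$. Call $j\in[L]$ *admissible* if $g_v^j\in E_v$ for all $v$. Let $\theta$ be a uniformly random admissible index, or a uniformly random index if none is admissible. If $\pi=1$, we take $L=1$, and $\theta$ is constant.

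**Step 2: Verify Assumption 1.** This is immediate for $\pi=1$, so suppose $\pi=2e^{-b}$. Let $\mathbb P$ be the law of $(\theta,G)$. Let $\mathbb P'$ be the law in which $\theta$ is uniform and $G$ is Gaussian conditioned on $\theta$ being admissible. If $n\sim\mathrm{Bin}(L,\pi^V)$ is the number of admissible indices, then
$$\|\mathbb P-\mathbb P'\|_1=\mathbb E\,\big|n/(L\pi^V)-1\big|\to0\qquad(L\to\infty).$$
Under $\mathbb P'$, the codes are independent given $\theta$, with densities at most $1/\pi$.

Let $p_s$ and $p'_s$ be the densities of $(\theta,g_s)$ under the two laws, where $s$ is a list or is empty. Then $\mathbb E_{\mathbb P}|p_s'/p_s-1|\le\|\mathbb P-\mathbb P'\|_1$. Each $q_s$ is a ratio of two of the $p_s$, and there are finitely many lists. So all $q_s$ are at most $2/\pi=e^b$, with probability tending to one as $L\to\infty$. Choose $L$ so large that this probability is at least $1-\delta$ and $\|\mathbb P-\mathbb P'\|_1\le1/M$. We may now compute under $\mathbb P'$.

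**Step 3: Compare the attacks.** Put $x=\sqrt{2(\ln V+b)}$, $x'=\sqrt{2(\ln M+b)}$, $a=x-\eta/3$ and $a'=x'-\eta/3$. Define
$$\ell_\tau(\theta;z)=\mathbf 1\{(z_i^\theta)_i\ge a\text{ for all }i\in[M]\}.$$
For large $M$, the standard Gaussian tail estimate gives
$$\bar\Phi(a)\ge\frac{e^{\eta x/4}}{Ve^b},\qquad\bar\Phi(a')\ge\frac{e^{\eta x'/4}}{Me^b}.$$

Say that a token $u\notin\{v_1,\dots,v_M\}$ *fits* slot $i$ if the largest coordinate of $g_u^\theta$ is the $i$-th and is at least $a$. A token fits at most one slot. We have $\gamma(\max_ix_i\ge a)\ge\frac12\min\{1,M\bar\Phi(a)\}$. By symmetry, $u$ fits a given slot with probability at least
$$\min\Big\{\frac1{2M},\frac{\bar\Phi(a)}{2\pi}\Big\}\ge\frac{\ln^2V}{V}.$$
So every slot has a fitting token, except with probability $Me^{-(V-M)\ln^2V/V}=o(1)$. In that case $\ell^{\rm tok}_{\tau,0}=1$.

The events $(g^\theta_{v_i})_i\le-a'$ are independent, and each has probability
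$$\min\{1,\bar\Phi(a')/\pi\}\ge\min\{1,e^{\eta x'/4}/(2M)\}.$$
So one of them occurs with probability $1-o(1)$. Since $r_*-\eta<a+a'$, no allowed perturbation raises that coordinate to $a$. Hence $\ell^{\rm emb}_{\tau,r_*-\eta}=0$. ∎

### A.4 Proof of Theorem 3

**Part (a).** If $\lambda=0$, then $\theta$ is independent of $G$, so assume $\lambda>0$. We use three facts about the Rényi divergence $D_\alpha$ for $\alpha>1$ (Mironov, 2017). It equals $\alpha\|x-x'\|^2/(2\varsigma^2)$ between $\mathcal N(x,\varsigma^2I)$ and $\mathcal N(x',\varsigma^2I)$. Uniform bounds on it add under adaptive composition. It does not increase under post-processing.

Given the past, changing $g_v$ moves the average at step $t$ by at most $2p_t(v)$. So for two tables that differ in one code, the laws of $\theta$ satisfy $D_\alpha\le\alpha\lambda^2/2$.

Let $s$ be a list with last token $v$, and let $s^-$ be $s$ without $v$. Let $\nu$ and $\nu^-$ be the conditional laws of $\theta$ given $g_s$ and given $g_{s^-}$. They are mixtures over a coupled pair of tables, the second obtained from the first by resampling $g_v$. Since $e^{(\alpha-1)D_\alpha}$ is jointly convex, $D_\alpha(\nu\|\nu^-)\le\alpha\lambda^2/2$. By Bayes' rule, $q_s(g_v)=(d\nu/d\nu^-)(\theta)$. Therefore
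$$\mathbb E\,q_s(g_v)^{\alpha-1}\le e^{(\alpha-1)\alpha\lambda^2/2}.$$
Markov's inequality with $\alpha=1+x/\lambda$ gives $\Pr\big(\ln q_s(g_v)>\lambda^2/2+\lambda x\big)\le e^{-x^2/2}$. A union bound over at most $2V^M$ lists completes the proof.

**Part (b).** Assumption 1 was used only in Steps 2 and 3 of Appendix A.2. We replace each use.

*Replacement in Step 2.* We use a continuous version of presampling (Unruh, 2007; Göös et al., 2016; Coretti et al., 2018). Enumerate the subsets $J_1,J_2,\dots$ of $[V]$ by nonincreasing size, ending with $\emptyset$. Put $\beta=\delta e^{-P}$. Fix a value $\vartheta$ of $\theta$ and set $w_0(G)=\Pr(\theta=\vartheta\mid G)$. Recursively, let $\bar w_k(g_{J_k})$ be the integral of $w_{k-1}$ over the codes outside $J_k$, and put
$$F_k=\{\bar w_k>\beta e^{b|J_k|}\},\qquad w_k=w_{k-1}\mathbf 1_{F_k^c}.$$
On $\{\theta=\vartheta\}$, let $J=J_k$ for the first $k$ with $G\in F_k$. If there is no such $k$, set $J=\emptyset$ and declare failure. The last $w_k$ has mass at most $\beta$, so the total probability of failure is at most $\delta$. Since $\bar w_k\le1$, we have $|J|\le\ln(1/\beta)/b$.

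Let $S$ be nonempty and disjoint from $J_k$. The set $J_k\cup S$ was processed before $J_k$, so the marginal of $w_{k-1}$ on it is at most $\beta e^{b|J_k|+b|S|}$. Now condition on $\theta=\vartheta$, on non-failure with $J=J_k$, and on $g_{J_k}$. Dividing by $\bar w_k$ shows that $g_S$ has conditional density at most $e^{b|S|}$. Step 2 therefore applies under this conditioning to the lists that avoid $J$.

*Replacement in Step 3.* We bound $\Pr(i_0<\infty)$. The densities $q_s$ exist because $\theta$ is discrete. Let $X_i=q_{(v_1,\dots,v_i)}(g_{v_i})$. We have $\mathbb E[1/X_i]\le1$. The variable $\ln X_i-1+1/X_i$ is nonnegative, and it exceeds $b/2$ when $X_i>e^b$. Writing $\mathrm I$ for mutual information, Markov's inequality and the chain rule give
$$\Pr(i_0<\infty)\le\frac2b\sum_i\mathbb E\ln X_i=\frac2b\,\mathrm I(g_{v_1},\dots,g_{v_M};\theta)\le\frac2b\sum_{v\in\{v_1,\dots,v_M\}}\mathrm I(g_v;\theta\mid g_1,\dots,g_{v-1}).$$
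The last step uses the independence of the codes. Averaging over $\tau$ gives at most $2p\,\mathrm I(G;\theta)/b\le2pP/b$. The failure probabilities add up to $4\delta+2pP/b$. ∎

### A.5 Proof of Theorem 4

Theorem 1 gives $\mathcal R^*_K\le\mathcal L^*_\epsilon+4\delta$ and $\mathbb E\mathcal R_0(\theta)\le\mathbb E\mathcal L_\epsilon(\theta)+4\delta$. It remains to prove $\mathcal L_\epsilon^*\le\mathcal R^*_{K'}+o(1)$.

Change coordinates by $(W^EW^{E\top})^{-1/2}$, keeping the notation $m_c$ for the transformed meaning vectors. The residuals become standard Gaussian, and the perturbations have norm at most $r_0=\kappa r$. Put $\beta=1/(M\ln V)$, and let $k\to\infty$ so slowly that $k\ln(eC)=o(\ln V)$. Lemma A.5 gives a map $\Pi$ with $r_1=(1+o(1))\kappa\sqrt{2\ln V}$.

Given a predictor $f$, define a denoised and smoothed predictor (cf. Salman et al., 2020) by
$$\tilde f(z)=\mathbb E_{\xi\sim\gamma}\,f\big(\Pi(z_1)+\xi_1,\dots,\Pi(z_M)+\xi_M\big).$$
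Fix $(c_1,\dots,c_M,y)$, and let $\ell_f(z)$ be the loss of $f$ at $z$. By Lemma A.5, with probability at least $1-M\beta$, the worst-case loss of $\tilde f$ over embedding perturbations is at most
$$\sup_{\|a_i\|\le r_1}\mathbb E_\xi\,\ell_f\big((m_{c_i}+a_i+\xi_i)_{i\le M}\big).\tag{4}$$

Now fix $a_1,\dots,a_M$ and consider a vocabulary with $K'$ synonyms per concept. Give each slot its own group of $\lfloor K'/M\rfloor$ synonyms, with the groups disjoint. Lemma A.4 with $R=r_1$ requires $V^{(1+o(1))\kappa^2}$ samples. Since $K=V^{1-o(1)}$ and $M=V^{o(1)}$, each group is large enough. The token attacker can therefore select distinct synonyms whose embeddings are jointly within total variation $2M\beta$ of $(m_{c_i}+a_i+\xi_i)_i$.

So (4) is at most the expected loss of $f$ under the token attack, plus $2M\beta$. Averaging over the task gives
$$\bar{\mathcal L}_\epsilon(\tilde f)\le\bar{\mathcal R}_{K'}(f)+3/\ln V .$$
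Take the infimum over $f$. ∎

### A.6 Proof of Theorem 5

In both parts, $y$ is uniform on $\{\pm1\}$ and the cost is the classification error.

**Part (a).** The task has one robust and one non-robust feature, as in Tsipras et al. (2019). Write $\sigma=\sigma_{\max}$ and $s=\sqrt{2\ln K}$. Let $u,w$ be top singular vectors, so that $W^Ew=\sigma u$. Put
$$a=\epsilon+\eta\sigma s/4,\qquad A=\max\{2a,\ 2\sigma\sqrt{2\ln K'}\}.$$
Let $y'$ be $y$ flipped independently with probability $q$. The two tokens have meanings $y'Au$ and $yau$.

The predictor $\operatorname{sign}\langle u,z_1\rangle$ shows that $\mathcal R^*_{K'}\le q+o(1)$. The predictor $\operatorname{sign}\langle u,z_2\rangle$ shows that $\mathcal L^*_\epsilon\le\bar\Phi(\eta s/4)=o(1)$. So any $f$ as in the statement has $\bar{\mathcal L}_\epsilon(f)=o(1)$.

Each of the four pairs $(y,y')$ has probability at least $q/2$, and the perturbation $\Delta_2=-y\epsilon u$ is allowed. Hence, for each pair, $f$ outputs $y$ with probability $1-o(1)$ on the input
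$$\big(y'Au+W^E\xi_1,\ \ y(a-\epsilon)u+W^E\xi_2\big),\qquad\xi_1,\xi_2\sim\gamma\text{ independent}.\tag{5}$$

Suppose now that the true label is $-y$. The token attacker keeps the first token. For the second, it selects a synonym whose code is within total variation $o(1)$ of $\mathcal N(y(2a-\epsilon)w/\sigma,I)$. Lemma A.4 with $\beta=1/\ln K$ allows this, because $(2a-\epsilon)/\sigma\le(1-\eta/2)s$. The attacked input is within total variation $o(1)$ of (5). So $f$ outputs the wrong label $y$ with probability $1-o(1)$.

**Part (b).** Let $u$ be a left singular vector for $\sigma_{\min}$, and let the single token have meaning $y\epsilon u$. The perturbation $-y\epsilon u$ makes the input independent of $y$. So $\bar{\mathcal L}_\epsilon(f)\ge1/2$ for every $f$, and random guessing attains this value. On the other hand, the predictor $\operatorname{sign}\langle u,z\rangle$ has robust risk at most
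$$K'\,\bar\Phi(\epsilon/\sigma_{\min})\le(K')^{1-(1+\eta)^2}\to0.\qquad∎$$
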